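\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathpazo,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\polylog}{polylog}

\title{Geometric Transportation Below the Spanner Barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider $n$ red and blue points in $\R^d$, for a constant $d\ge2$, with supplies at the red points and demands at the blue ones. The transportation problem is to move the supplies onto the demands so as to minimize the total mass times distance. Earlier near-linear time $(1+\eps)$-approximations pay a factor of at least $\eps^{-(d-1)/2}$, the sparsity of an optimal Steiner spanner. We prove the following for every constant $\delta>0$, with no restriction on the spread or on the real-valued supplies:
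\begin{itemize}
\item For the Euclidean metric, a deterministic $(1+\eps)$-approximation in $n^{1+o(1)}\eps^{-\kappa-\delta}$ time, where $\kappa=(\frac32-\sqrt2)(d+1)<0.086\,(d+1)$.
\item For every fixed $L_p$ metric with $1<p<\infty$, the same bound with $\kappa=(d+1)/8$.
\end{itemize}
With a recent randomized minimum cost flow algorithm, the expected time is $O(n\eps^{-\kappa-\delta}\polylog n)$. Both results rest on small biclique covers of the pairs whose reduced cost is nearly zero. For smooth nondegenerate costs in general, the exponent of our covers is optimal up to an additive $1/8$.
\end{abstract}

\section{Introduction}

Fix $d\ge2$ and $1<p<\infty$, and write $\|\cdot\|$ for the $L_p$ norm on $\R^d$. An instance of the \emph{transportation problem} consists of disjoint sets $R,B\subset\R^d$ with $n$ points in all, and a function $\lambda:R\cup B\to\R_{>0}$ with $\lambda(R)=\lambda(B)$. A \emph{transportation map} is a function $\tau:R\times B\to\R_{\ge0}$ whose row and column sums are given by $\lambda$. Its cost is $\cost(\tau)=\sum_{r,b}\tau(r,b)\|r-b\|$. We denote the least possible cost by $\OPT$, and we seek a map of cost at most $(1+\eps)\OPT$. If $\lambda$ is integral, $U$ denotes its largest value. The \emph{spread} is the largest distance between two input points divided by the smallest.

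This is the finite case of optimal transport~\cite{Vil}, and $\OPT$ is the earth mover's distance used to compare images, shapes and distributions. With unit supplies it is geometric bipartite matching, for which near-linear approximation schemes are given in~\cite{SA,ACRX}.

Agarwal, Fox, Panigrahi, Varadarajan and Xiao~\cite{AFPVX} gave a $(1+\eps)$-approximation for integral supplies that takes $O(n^{3/2}\eps^{-d}\polylog n\polylog U)$ time. It solves a minimum cost flow problem on a sparse graph that preserves all distances to within $1+\eps$. Khesin, Nikolov and Paramonov~\cite{KNP} made the time near-linear in $n$. Fox and Lu removed the dependence on the spread and the supplies~\cite{FL20}, and later obtained a deterministic bound of $O(n\eps^{-(d+2)}\log^5n\log\log n)$~\cite{FL23}; see also~\cite{ARSY}.

Minimum cost flow can now be solved exactly in almost-linear time~\cite{CKL,vdB}, and a recent preprint of Wice~\cite{Wice} achieves near-linear expected time. The cost of the above approach is therefore the size of the graph. The sparsest Euclidean Steiner spanners, due to Le and Solomon~\cite{LS}, have about $n\eps^{-(d-1)/2}$ edges. This gives the exponent $(d-1)/2$, the smallest we know of for a near-linear algorithm. It cannot be lowered by building a better Steiner spanner, since that many edges are necessary in the worst case~\cite{LS,BT}.

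For comparison, Arya, da Fonseca and Mount~\cite{AFM} and Chan~\cite{Chan} approximate the bichromatic closest pair in time about $n\eps^{-d/4}$. Beretta et al.~\cite{BCJW} reduce high-dimensional earth mover's distance to closest pair, but their reduction does not preserve near-linear time.

\paragraph{Our results.}
Let
\begin{equation}\label{eq:kappa}
\kappa_p=\begin{cases}(\tfrac32-\sqrt2)(d+1)&\text{if }p=2,\\ (d+1)/8&\text{otherwise.}\end{cases}
\end{equation}
The main result (Section~\ref{sec:alg}, Theorem~\ref{thm:main}) is a deterministic $(1+\eps)$-approximation that takes $n^{1+o(1)}\eps^{-\kappa_p-\delta}$ time, for any constant $\delta>0$. Using~\cite{Wice} for the flow problems, the expected time is $O(n\eps^{-\kappa_p-\delta}\polylog n)$. The exponent is below $(d-1)/2$ in every dimension. In the Euclidean case it is smaller by a factor that tends to about $5.8$, and the dependence on $1/\eps$ is sublinear for all $d\le10$. We leave out $L_1$ and $L_\infty$, where orthogonal range trees already represent all distances exactly.

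The algorithm never builds a $(1+\eps)$-spanner. It maintains dual potentials, approximates their \emph{reduced costs} within a constant factor by a directed graph, and solves a flow problem on that graph to shrink the duality gap. Improving crude dual solutions by iteration is the idea behind cost scaling and behind Zuzic's boosting framework~\cite{Zuz}. Potentials also guide sparsification in multiscale solvers~\cite{Sch}. What we add is a worst-case bound on the size of the graph.

That bound comes from our second result (Section~\ref{sec:cover}, Theorem~\ref{thm:cover}). For a smooth nondegenerate cost in $k$ dimensions and $N$ points, the pairs of reduced cost at most $\theta$ can be covered by bicliques of reduced cost $O(\theta)$ and total size $O(N\theta^{-k/8-\delta})$. For odd $k\ge3$, some such costs require the exponent $(k-1)/8$. For quadratic costs we lower $k/8$ to $(\frac32-\sqrt2)k$.

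We use a real RAM that evaluates square roots, $t^p$ and $t^{1/p}$ in constant time. The flow subroutines see only $O(\log(n/\eps))$-bit integers. Hidden constants depend on $d$, $p$ and $\delta$, and they are large.

\section{A Small Cover of the Nearly Tight Pairs}\label{sec:cover}

In this section $|\cdot|$ applied to a vector is the Euclidean norm. A \emph{biclique} of $X\times Y$ is a nonempty set $A\times B$ with $A\subseteq X$ and $B\subseteq Y$. The \emph{size} of a family of bicliques is $\sum(|A|+|B|)$.

A \emph{regular kernel} of dimension $k'$ is a $C^4$ function $c(x,y)$ on $[0,1]^{k'}\times[0,1]^{k'}$ whose mixed Hessian $(\partial_{x_a}\partial_{y_b}c)_{a,b}$ is invertible everywhere. We assume that $c$ and its first two derivatives can be evaluated in constant time. Fix regular kernels $c_1,c_2,\dots$ whose dimensions add up to $k$, and split each $x\in[0,1]^k$ into corresponding \emph{blocks} $x^1,x^2,\dots$.

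The input consists of multisets $X,Y\subset[0,1]^k$ with $N$ points in all, a threshold $\theta\in(0,1]$, and a \emph{slack function}
\begin{equation}\label{eq:slack}
s(x,y)=\alpha(x)+\beta(y)+\sum_j\omega_j\,c_j(x^j,y^j),\qquad \omega_j\in[0,1].
\end{equation}
The real numbers $\alpha(x)$ and $\beta(y)$ are arbitrary, except that $s$ must be nonnegative on $X\times Y$. We want to cover all pairs with $s\le\theta$ by bicliques on which $s=O(\theta)$.

\subsection{A high-level description}

The construction is recursive. A subproblem is a biclique on which the slack is at most some level $\ell$. After a change of coordinates and a rescaling, the slack on it is nearly bilinear. Rounding then leaves an instance of constant size, which we call a table. A good cover of the table gives subproblems at a much lower level. Renormalizing the pieces of a decomposition and recursing is also how $\eps$-kernels are built in~\cite{AFM}.

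Let $\gamma\le1/3$ be a small constant, and let $L=\ln(1/\gamma)$. Until we fix $\gamma$, the constants in $O(\cdot)$ do not depend on it. A \emph{table} consists of:
\begin{itemize}
\item finite sets $X,Y$ whose elements carry vectors $\hat x,\hat y$ in the unit ball of $\R^k$;
\item a function $s(x,y)=\alpha(x)+\beta(y)+\ip{\hat x}{\hat y}$ with values in $[0,2]$;
\item probability measures $\mu_0$ on $X$ and $\nu_0$ on $Y$ that give every element at least $\gamma^{3k+3}$;
\item a number $w\in(0,1)$.
\end{itemize}
A pair of the table is \emph{tight} if $s(x,y)\le3\gamma^2$; note that $3\gamma^2\le\gamma$. The \emph{mass} of a family of bicliques is $\sum\mu_0(A)^w\nu_0(B)^{1-w}$. As tables have constant size, it is enough to prove that covers of small mass exist.

\subsection{Covering a table}

We give two covers. The first also shrinks diameters, which is needed when the kernels are not quadratic. Its clusters are a version of Macbeath regions, as used in~\cite{AFM,AM}. We count them by a volume argument in the manner of Dudley~\cite{Dud}, using Minty's map~\cite{Min}.

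We use the universal barrier of Nesterov and Nemirovskii~\cite[Chapter~2]{NN}. Every bounded open convex set $\Omega\subset\R^k$ carries a $C^3$ function $\Phi$ with positive definite Hessian and the following properties, where $\|v\|_z^2=v^{\top}\nabla^2\Phi(z)v$.
\begin{itemize}
\item[(B1)] If $z\in\Omega$ and $\|v\|_z<1$, then $z+v\in\Omega$, and the norms $\|\cdot\|_z$ and $\|\cdot\|_{z+v}$ agree within a factor $1/(1-\|v\|_z)$.
\item[(B2)] $\ip{\nabla\Phi(z)}{z'-z}\le O(k)$ for all $z,z'\in\Omega$.
\end{itemize}

\begin{lemma}\label{lem:convex}
The tight pairs of a table have a biclique cover of mass $O(\gamma^{-k/8})$ such that, in each biclique, $s\le7\gamma$ and the vectors on at least one side have diameter at most $2\sqrt\gamma$.
\end{lemma}

\begin{proof}
\emph{Clusters.} Define a pseudometric on $X$ by
\[
\rho(x,x')=\max\Big\{\frac{|\hat x-\hat x'|}{\sqrt\gamma},\ \max_{y\in Y}\Big|\log_2\frac{s(x,y)+\gamma}{s(x',y)+\gamma}\Big|\Big\}.
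\]
Choose a maximal set of centers at pairwise distance more than $1$. Assign every element to a center within distance $1$. This partitions $X$ into \emph{clusters} of $\rho$-diameter at most $2$. Partition $Y$ in the same way.

The $\rho$-ball of radius $4$ around any $x$ contains $O(1)$ centers. To see this, map $x'$ to
\[
\bigg(\frac{\hat x'-\hat x}{\sqrt\gamma},\ \Big(\frac{s(x',y)-s(x,y)}{s(x,y)+\gamma}\Big)_{y\in Y}\bigg).
\]
The image depends linearly on $(\hat x'-\hat x,\alpha(x')-\alpha(x))$, so it lies in a space of dimension at most $k+1$. Measure it by the larger of the Euclidean norm of the first part and the maximum norm of the second. The centers in the ball then have norm at most $16$ and pairwise distance at least $1/16$. The usual packing bound applies.

\emph{Types.} Let $(x,y)$ be tight. Let $F_y$ be the convex hull of the vectors $\hat x'$ with $(x',y)$ tight. Let $\Omega_y$ be the open $\gamma$-neighborhood of $F_y$, and let $\Phi_y$ be its barrier. Let $V$ be the span of the eigenvectors of $\nabla^2\Phi_y(\hat x)$ with eigenvalue less than $(4\gamma)^{-2}$. Define $F_x$, $\Omega_x$ and $W$ by exchanging the two sides. We call $\dim V$ the \emph{type} of $(x,y)$, and claim that
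\begin{equation}\label{eq:types}
\dim V+\dim W\le k.
\end{equation}
If $(x',y)$ and $(x,y')$ are tight, then
\[
\ip{\hat x'-\hat x}{\hat y'-\hat y}=s(x',y')+s(x,y)-s(x',y)-s(x,y')\ge-6\gamma^2.
\]
By bilinearity, $\ip{z-\hat x}{z'-\hat y}\ge-6\gamma^2$ for all $z\in F_y$ and $z'\in F_x$. Suppose that $v\in V\cap W$ has length $4\gamma$. By (B1), $\hat x+v\in\Omega_y$ and $\hat y-v\in\Omega_x$. So there are $z\in F_y$ and $z'\in F_x$ with $z-\hat x=v+e$ and $z'-\hat y=-v+e'$, where $|e|,|e'|<\gamma$. The inner product of these two vectors is at most $(-16+8+1)\gamma^2<-6\gamma^2$. This contradiction proves~\eqref{eq:types}.

\emph{Counting clusters.} Fix $y$ and $a$, and let $S$ be the set of $x$ for which $(x,y)$ is tight and has type at most $a$. We show that $S$ meets $O(\gamma^{-a/2})$ clusters.

Put $G(z)=\Phi_y(z)+|z|^2/(2\gamma)$, and from now on define $\|\cdot\|_z$ by the Hessian of $G$. Property (B1) continues to hold. For $x\in S$ let $D(x)=\{\hat x+v:\|v\|_{\hat x}\le1/8\}$. All eigenvalues of $\nabla^2G(\hat x)$ are at least $1/\gamma$, and $k-a$ of them are at least $(4\gamma)^{-2}$. The map $\gamma\nabla G$ is injective because $G$ is strictly convex. By (B1) and a change of variables, the image of $D(x)$ under this map has volume
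\[
\Omega\big(\gamma^k\det(\nabla^2G(\hat x))^{1/2}\big)=\Omega\big(\gamma^k\gamma^{-a/2}\gamma^{-(k-a)}\big)=\Omega(\gamma^{a/2}).
\]
If $z=\hat x+v\in D(x)$, then $\Omega_y$ contains both $\hat x+2v$ and the open $\gamma$-ball around $\hat x$. By convexity it contains the open $(\gamma/2)$-ball around $z$, and (B2) gives $|\nabla\Phi_y(z)|=O(1/\gamma)$. Hence all the images lie in a ball of radius $O(1)$ about the origin. A maximal family of disjoint sets $D(x_1),D(x_2),\dots$ with $x_i\in S$ therefore has $O(\gamma^{-a/2})$ members.

For any $x\in S$, the set $D(x)$ meets some $D(x_i)$. Let $v=\hat x-\hat x_i$. By (B1), both $\|v\|_{\hat x}$ and $\|v\|_{\hat x_i}$ are at most $\frac18+\frac18(\frac87)^2<1$. So $|v|\le\sqrt\gamma$, and both $\hat x_i-v$ and $\hat x+v$ lie in $\Omega_y$.

For $y'\in Y$, consider the affine function $h(z)=\beta(y')-\beta(y)+\ip{z}{\hat y'-\hat y}$. It satisfies $h(\hat x')=s(x',y')-s(x',y)$ for every $x'\in X$. Thus $h\ge-\gamma$ on $F_y$ and $h\ge-3\gamma$ on $\Omega_y$. It follows that
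\[
s(x,y')\le h(\hat x)+\gamma=2h(\hat x_i)-h(\hat x_i-v)+\gamma\le2s(x_i,y')+4\gamma.
\]
The same holds with $x$ and $x_i$ exchanged, so $\rho(x,x_i)\le\log_25<3$. The center of the cluster of $x$ is then within distance $4$ of $x_i$. This leaves $O(1)$ clusters for each $i$, as claimed.

\emph{The cover.} We treat each type $a\in\{0,\dots,k\}$ separately. Pair each cluster $A$ of $X$ with the set $B_A$ of those $y$ that form a tight pair of type $a$ with some element of $A$. By the definition of $\rho$, we have $s+\gamma\le4\cdot2\gamma$ on $A\times B_A$, and the vectors of $A$ have diameter at most $2\sqrt\gamma$. Also $\sum_A\mu_0(A)=1$ and $\sum_A\nu_0(B_A)=O(\gamma^{-a/2})$. By H\"older's inequality the mass is $O(\gamma^{-(1-w)a/2})$.

By~\eqref{eq:types}, using the clusters of $Y$ instead covers the same pairs with mass $O(\gamma^{-w(k-a)/2})$. We take the better of the two covers, and observe that
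\[
\min\{(1-w)a,\ w(k-a)\}\le w\cdot(1-w)a+(1-w)\cdot w(k-a)\le k/4.\qedhere
\]
\end{proof}

The second cover gives up control of diameters in exchange for a smaller exponent. It is found by maximizing an entropy functional. Relating the second variation of such a functional to correlation coefficients is familiar from the study of hypercontractivity~\cite{AG}.

\begin{lemma}\label{lem:entropy}
Let $\kappa_0=(\frac32-\sqrt2)k$, and let $\kappa>\kappa_0$ be a constant. The tight pairs of a table have a biclique cover of mass $O(\gamma^{-\kappa}L^3)$ with $s=O(\gamma L^2)$ on each biclique.
\end{lemma}

\begin{proof}
Let $T$ be any nonempty set of tight pairs. We find a biclique $A\times B$ on which $s=O(\gamma L^2)$ and
\begin{equation}\label{eq:greedy}
\mu_0(A)^w\nu_0(B)^{1-w}\le O(\gamma^{-\kappa}L^2)\,\frac{|T\cap(A\times B)|}{|T|}.
\end{equation}
Applying this repeatedly to the uncovered tight pairs proves the lemma, since the fractions on the right add up to at most $1+\ln(|X||Y|)=O(L)$.

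\emph{An extremal distribution.} For a distribution $\pi$ on $T$ with marginals $\mu$ and $\nu$, let
\[
F(\pi)=\E_\pi\Big[\ln\frac1{\pi(x,y)}+w\ln\frac{\mu(x)}{\mu_0(x)}+(1-w)\ln\frac{\nu(y)}{\nu_0(y)}\Big],
\qquad m(\pi)=\gamma+\E_{\mu\otimes\nu}\,s .
\]
Let $\pi$ maximize the continuous function $F-\kappa\ln m$. The uniform distribution on $T$ has $F\ge\ln|T|$, because relative entropy is nonnegative. Since $\gamma\le m\le3$ for every distribution,
\begin{equation}\label{eq:F}
F(\pi)\ge\ln|T|+\kappa\ln(\gamma/3).
\end{equation}

\emph{Its mean slack is small.} We claim that $m=m(\pi)$ is $O(\gamma)$. Let $h$ be a function with $\E_\pi h=0$, and put $f(x)=\E_\pi[h\mid x]$ and $g(y)=\E_\pi[h\mid y]$. For small $t$ of either sign, $(1+th)\pi$ is a distribution with marginals $(1+tf)\mu$ and $(1+tg)\nu$. At $t=0$ we have
\[
F''=-\E h^2+w\,\E f^2+(1-w)\,\E g^2,\qquad m''=2S(f,g),
\]
where $S(f,g)=\ip{\E_\mu[f\hat x]}{\E_\nu[g\hat y]}$. The terms $\alpha$ and $\beta$ drop out because $f$ and $g$ have mean zero. Maximality gives $F''\le\kappa(\ln m)''\le\kappa m''/m$, that is,
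\begin{equation}\label{eq:second}
-\frac{2\kappa}{m}S(f,g)\le\E h^2-w\,\E f^2-(1-w)\,\E g^2 .
\end{equation}

Let $\mathcal U\subseteq L^2(\mu)$ be spanned by the coordinates of $\hat x-\E\hat x$, and define $\mathcal V\subseteq L^2(\nu)$ likewise. Both have dimension at most $k$. The singular value decomposition gives orthonormal bases $(u_i)$ of $\mathcal U$ and $(v_j)$ of $\mathcal V$ with $\E_\pi[u_iv_i]=\sigma_i\in[0,1]$ and $\E_\pi[u_iv_j]=0$ for $i\ne j$. Expanding in these bases,
\begin{equation}\label{eq:cov}
\E_{\mu\otimes\nu}\,s-\E_\pi s=-\E_\pi\ip{\hat x-\E\hat x}{\hat y-\E\hat y}=-\sum_i\sigma_iS(u_i,v_i).
\end{equation}

Take $h=u_i+v_i$. The orthogonal projections of $f$ onto $\mathcal U$ and of $g$ onto $\mathcal V$ are $(1+\sigma_i)u_i$ and $(1+\sigma_i)v_i$. So $S(f,g)=(1+\sigma_i)^2S(u_i,v_i)$, and the right side of~\eqref{eq:second} is at most $2+2\sigma_i-(1+\sigma_i)^2=1-\sigma_i^2$. Hence
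\[
-\sigma_iS(u_i,v_i)\le\frac{m}{2\kappa}\cdot\frac{\sigma_i(1-\sigma_i)}{1+\sigma_i}
=\frac{m}{2\kappa}\Big(3-(1+\sigma_i)-\frac2{1+\sigma_i}\Big)\le\frac{m}{2\kappa}(3-2\sqrt2).
\]
The left side of~\eqref{eq:cov} is at least $m-2\gamma$, and the sum has at most $k$ terms. Thus $m-2\gamma\le m\kappa_0/\kappa$, which proves the claim.

\emph{Extracting a biclique.} The functions $s(\cdot,y)+\gamma$ span a subspace of $L^1(\mu)$ of dimension at most $k+2$. By Auerbach's lemma it has a basis of unit vectors $e_i$ in which the coefficients of any function are at most its norm in absolute value. So on the supports of $\mu$ and $\nu$,
\[
s(x,y)\le P(x)Q(y),\qquad P=\sum_i|e_i|,\quad Q(y)=\gamma+\E_\mu s(\cdot,y).
\]
Here $\E_\mu P\le k+2$ and $\E_\nu Q=m$. Define
\[
a(x)=\Big(\frac{\mu(x)}{\mu_0(x)}\Big)^{w}e^{-P(x)},\qquad b(y)=\Big(\frac{\nu(y)}{\nu_0(y)}\Big)^{1-w}e^{-Q(y)/m}
\]
on the supports, and let both vanish elsewhere. By Jensen's inequality,
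\[
\ln\sum_{(x,y)\in T}a(x)b(y)\ge\E_\pi\ln\frac{a(x)b(y)}{\pi(x,y)}\ge F(\pi)-(k+3).
\]
By~\eqref{eq:F} the sum is at least $c\gamma^\kappa|T|$ for a constant $c>0$.

Both $a$ and $b$ are at most $\gamma^{-3k-3}$. Discard the elements at which $a$ or $b$ is below $\frac c4\gamma^{\kappa+3k+3}$. The sum remains at least $\frac c2\gamma^\kappa|T|$. The surviving elements have $P(x)=O(L)$ and $Q(y)=O(mL)$, so $s=O(\gamma L^2)$ between them.

Divide the survivors on each side into $O(L)$ classes in which $a$, or $b$, varies by at most a factor $2$. Some class $A$ with $a\in[t,2t)$ and some class $B$ with $b\in[t',2t')$ satisfy
\[
tt'\,|T\cap(A\times B)|=\Omega(\gamma^\kappa|T|/L^2).
\]
On $A$ we have $\mu\ge t^{1/w}\mu_0$, so $\mu_0(A)^w\le1/t$. Similarly $\nu_0(B)^{1-w}\le1/t'$. This gives~\eqref{eq:greedy}.
\end{proof}

\subsection{An efficient construction}

Two changes of coordinates turn a subproblem into a table. The first uses the cost-exponential coordinates from the regularity theory of optimal transport~\cite{MTW}.

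\begin{lemma}\label{lem:normal}
Let $c$ be a regular kernel. For all $x_0,y_0$ there are maps $\xi,\zeta$, computable in constant time, with $\xi(x_0)=\zeta(y_0)=0$ and
\[
c(x,y)-c(x,y_0)-c(x_0,y)+c(x_0,y_0)=\ip{\xi(x)}{\zeta(y)}+O(|x-x_0|^2|y-y_0|^2).
\]
The maps are $O(1)$-bi-Lipschitz within a constant distance of $x_0$ and $y_0$. All constants depend only on $c$. The error term is zero if $c$ is a quadratic polynomial.
\end{lemma}

\begin{proof}
Let $H$ be the mixed Hessian at $(x_0,y_0)$, and put
\[
\xi(x)=\nabla_yc(x,y_0)-\nabla_yc(x_0,y_0),\qquad
\zeta(y)=H^{-1}\big(\nabla_xc(x_0,y)-\nabla_xc(x_0,y_0)\big).
\]
Their derivatives at the base points are $H^\top$ and the identity. By compactness, $H$, $H^{-1}$ and the second derivatives of both maps are uniformly bounded. This gives the bi-Lipschitz property.

The error and its $x$-gradient vanish whenever $x=x_0$. The error and its $y$-gradient vanish whenever $y=y_0$. Taylor's formula, applied to second order in $x$ and then in $y$, gives the bound. If $c$ is quadratic, then $\xi(x)=H^\top(x-x_0)$ and $\zeta(y)=y-y_0$, and the identity is exact.
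\end{proof}

\begin{lemma}\label{lem:balance}
Let $\Xi,Z\subset\R^k$ be finite sets with $|\ip\xi\zeta|=O(1)$ on $\Xi\times Z$. In linear time one can assign them vectors $\hat\xi,\hat\zeta$ in the unit ball of $\R^k$ such that $\ip\xi\zeta=C_1\ip{\hat\xi}{\hat\zeta}$, for a constant $C_1\ge1$.
\end{lemma}

\begin{proof}
Choose a basis $\xi_1,\xi_2,\ldots\in\Xi$ of the span of $\Xi$, each time taking the vector farthest from the span of the earlier ones. In the $i$-th Gram--Schmidt direction, no member of $\Xi$ has a component of larger absolute value than $\xi_i$. So the coefficients of any $\xi=\sum a_i\xi_i$ in $\Xi$ satisfy $|a_i|\le1+\sum_{j>i}|a_j|$, and hence $|a_i|\le2^k$. Represent $\xi$ by $(a_i)_i$ and $\zeta$ by $(\ip{\xi_i}{\zeta})_i$. Pad with zeros and divide by constants.
\end{proof}

\paragraph{Subproblems.}
We speak of the \emph{quadratic case} if every $c_j$ is a quadratic polynomial, and of the \emph{general case} otherwise. Let $\varphi=C_2\gamma L^2$, where $C_2$ is a large constant independent of $\gamma$. Let $\eta\in(0,1]$ be small in terms of $\gamma$. Let $t_0>0$ be small enough for the bi-Lipschitz property in Lemma~\ref{lem:normal}, and such that $t_0^4\le\eta^2\varphi$. Write $\diam_j$ for the $L_\infty$ diameter of the projection to block $j$.

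A \emph{subproblem at level $\ell$} is a biclique, again written $X\times Y$, whose block diameters are at most $t_0$ and which satisfies:
\begin{itemize}
\item[(I1)] $s\le\ell$ on $X\times Y$;
\item[(I2)] in the general case, $\omega_j(\diam_jX\cdot\diam_jY)^2\le\eta\ell$ for every $j$.
\end{itemize}

To begin, let $M=O(1)$ bound $|\sum_j\omega_jc_j|$. Since $s\ge0$, we have $\min\alpha+\min\beta\ge-M$. Delete every $x$ with $\alpha(x)+\min\beta>M+1$ and every $y$ with $\min\alpha+\beta(y)>M+1$. These points are in no pair with $s\le1$. On the remaining points, $s\le\ell_0:=4M+2$. Cutting $[0,1]^k$ into cubes of side at most $t_0$ now yields a constant number of subproblems at level $\ell_0$.

\paragraph{From a subproblem to a table.}
Given a subproblem at level $\ell$, pick $x_0\in X$ and $y_0\in Y$, and apply Lemma~\ref{lem:normal} to each block. Let $\xi(x)$ have blocks $\xi_j(x^j)$, and let $\zeta(y)$ have blocks $\omega_j\zeta_j(y^j)/\ell$. By (I2),
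\begin{equation}\label{eq:bilinear}
s(x,y)=s(x,y_0)+s(x_0,y)-s(x_0,y_0)+\ell\,\ip{\xi(x)}{\zeta(y)}+O(\eta\ell).
\end{equation}
In the quadratic case there is no error term. By (I1), $|\ip{\xi(x)}{\zeta(y)}|=O(1)$. Let $\Xi=\xi(X)$ and $Z=\zeta(Y)$.

In the general case we add a few vectors that keep track of diameters. Call block $j$ \emph{active} if $\omega_j\ge\ell/\eta$. For an active block, (I2) lets us choose positive numbers $t_j\ge\diam_jX$ and $u_j\ge\diam_jY$ with $\omega_jt_j^2u_j^2=\eta\ell$. For each coordinate vector $e_i$ of that block, add
\[
\frac{\ell}{\omega_ju_j}\,e_i\ \text{ to }\Xi,\qquad\frac1{t_j}\,e_i\ \text{ to }Z.
\]
All inner products between $\Xi$ and $Z$ remain $O(1)$. Indeed, $|\xi_j|=O(t_j)$ on $X$, $|\zeta_j|=O(u_j)$ on $Y$, and $\ell/(\omega_jt_ju_j)=\sqrt{\ell/(\eta\omega_j)}\le1$.

Apply Lemma~\ref{lem:balance}, and write $\hat x,\hat y$ for the vectors assigned to $\xi(x),\zeta(y)$. For small enough $\eta$, equation~\eqref{eq:bilinear} says that $s/(C_1\ell)$ is within $\gamma^2/2$ of a function $\alpha'(x)+\beta'(y)+\ip{\hat x}{\hat y}$ with $|\alpha'|,|\beta'|\le1$. Round $\alpha'$, $\beta'$ and all coordinates toward zero, to multiples of $\gamma^2/(4k+4)$. This changes the function by at most $\gamma^2/2$. After adding $\gamma^2$, we obtain a function $\tilde s$ with
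\begin{equation}\label{eq:round}
\frac{s}{C_1\ell}\le\tilde s\le\frac{s}{C_1\ell}+2\gamma^2 .
\end{equation}

Merge points with equal rounded data into one element. For small $\gamma$, each side has at most $\frac12\gamma^{-3k-3}$ elements. Let $\mu_0$ be the average of the uniform distribution on the elements and the distribution proportional to their numbers of points. Define $\nu_0$ in the same way. With the value of $w$ given below, this is a table. By~\eqref{eq:round}, every pair with $s\le\gamma^2\ell$ is tight in it.

\paragraph{The children.}
Call a family of bicliques of the table \emph{valid} if it covers the tight pairs and meets the slack and diameter bounds of Lemma~\ref{lem:convex}. In the quadratic case, we ask instead for the slack bound of Lemma~\ref{lem:entropy}. We check that each member $A\times B$ of a valid family, viewed as a biclique of points, is a subproblem at level $\varphi\ell$.

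Property (I1) follows from~\eqref{eq:round} if $C_2$ is large. For (I2), an inactive block has $\omega_jt_0^4\le\eta\varphi\ell$ by the choice of $t_0$. So let $j$ be active, and suppose that $A$ is the side of small diameter. Its unrounded vectors have diameter at most $3\sqrt\gamma$. Taking inner products with the vectors assigned to the $e_i/t_j$ shows that $\xi_j$ varies by $O(\sqrt\gamma\,t_j)$ on $A$. By the bi-Lipschitz property, $\diam_jA=O(\sqrt\gamma\,t_j)$. If the small side is $B$, the vectors added to $\Xi$ give $\diam_jB=O(\sqrt\gamma\,u_j)$ in the same way. In both cases
\[
\omega_j(\diam_jA\cdot\diam_jB)^2=O(\gamma\eta\ell)\le\eta\varphi\ell .
\]

Let $q\le1$ be a small power of $1/2$, and put $\Psi(a,b)=(a^q+b^q)^{1/q}$. The children of the subproblem are the members of a valid family that minimizes $\sum\Psi(|A|,|B|)$, where sizes count points. There are only constantly many families, so we try them all. A subproblem is thus processed in time linear in its size.

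\paragraph{Size analysis.}
Take $w=|X|^q/(|X|^q+|Y|^q)$. The function $\Psi$ is monotone and homogeneous, and we have $|A|\le2\mu_0(A)|X|$ and $|B|\le2\nu_0(B)|Y|$. Therefore
\[
\frac{\Psi(|A|,|B|)}{\Psi(|X|,|Y|)}\le2\big(w\,\mu_0(A)^q+(1-w)\,\nu_0(B)^q\big)^{1/q}\le4\,\mu_0(A)^w\nu_0(B)^{1-w}.
\]
The last step holds when $q$ is small in terms of $\gamma$. As $q\to0$, the power mean tends to the geometric mean, uniformly in $w$ and in arguments from $[\gamma^{3k+3},1]$.

Let $\kappa=k/8$ in the general case and $\kappa=(\frac32-\sqrt2)k$ in the quadratic case. By Lemma~\ref{lem:convex}, or by Lemma~\ref{lem:entropy} with exponent $\kappa+\delta/2$, the sum of $\Psi$ grows by a factor $O(\gamma^{-\kappa-\delta/2}L^3)$ from one depth to the next. We now fix $\gamma$ so small that $\varphi\le1/2$ and this factor is at most $\varphi^{-\kappa-\delta}$.

We stop at the first depth $i$ with $\gamma^2\ell_0\varphi^i<\theta$, and output the subproblems at that depth. No pair with $s\le\theta$ has been lost, and $s\le\theta/\gamma^2$ on the output. Also $\varphi^{-i}=O(1/\theta)$ and $a+b\le\Psi(a,b)\le2^{1/q}(a+b)$. So the subproblems at all depths together have size $O(N\theta^{-\kappa-\delta})$. We have proved the following.

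\begin{theorem}\label{thm:cover}
Fix $\delta>0$ and regular kernels of total dimension $k$. Let $\kappa=(\frac32-\sqrt2)k$ if all of them are quadratic polynomials, and $\kappa=k/8$ otherwise. Given $N$ points, a nonnegative slack function~\eqref{eq:slack} and $\theta\in(0,1]$, one can compute a family of bicliques that covers all pairs with $s\le\theta$ and on which $s=O(\theta)$. The algorithm is deterministic. Its running time and the size of the family are $O(N\theta^{-\kappa-\delta})$.
\end{theorem}

\subsection{A lower bound}

The coefficient $1/8$ cannot be lowered for regular kernels in general. The example is a higher-dimensional form of Elekes's incidence grid~\cite{Ele}. It limits Theorem~\ref{thm:cover} only, and is not a lower bound for the transportation problem.

\begin{lemma}
For $k=2f+1\ge3$ there is a regular kernel of dimension $k$, and there are inputs with arbitrarily small $\theta$, for which every family as in Theorem~\ref{thm:cover} has size $\Omega(N\theta^{-(k-1)/8})$.
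\end{lemma}

\begin{proof}
Write $x=(a,a',b)$ and $y=(v,v',t)$ in $\R^f\times\R^f\times\R$, and let
\[
s=c=(b-\ip av-t)^2+\ip a{v'}+\ip{a'}v .
\]
The mixed Hessian has determinant $\pm2$. For an integer $m$, take all points with $a'=v'=0$, with $a,v\in\{\frac1m,\frac2m,\dots,1\}^f$, and with $b\in(0,f+1]$ and $t\in(0,1]$ multiples of $m^{-2}$. Rescaling $b$ puts them in the unit cube. Let $\theta=m^{-2}$. Then $s\ge0$ on these points, and $\Omega(Nm^f)$ pairs have $s=0$.

Suppose $s=O(\theta)$ on $A\times B$. Let $P$ be the set of values of $a$ in $A$, and $Q$ the set of values of $v$ in $B$. Then $|\ip{a_1-a_2}{v_1-v_2}|=O(1/m)$ for $a_1,a_2\in P$ and $v_1,v_2\in Q$. This remains true when each point of $P$ and $Q$ is replaced by a cube of side $1/m$.

A compact set of volume $V$ contains the vertices of a simplex of volume $\Omega(V)$. Take such a simplex in each of the two thickened sets. The matrix of inner products of their edge vectors has determinant $O(m^{-f})$. Hence $|P||Q|m^{-2f}=O(m^{-f})$.

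The biclique contains at most $\min\{|A||Q|,|B||P|\}=O(m^{f/2})(|A|+|B|)$ pairs with $s=0$. So the cover has size $\Omega(Nm^{f/2})=\Omega(N\theta^{-f/4})$.
\end{proof}

\section{A Faster $(1+\eps)$-Approximation}\label{sec:alg}

We first solve \emph{grid instances}, in which $R\cup B\subseteq\{0,\dots,\Delta\}^d$ with $\Delta\ge2$, and $\lambda$ is integral. Section~\ref{sec:general} removes both restrictions. We may assume that $\eps$ is a sufficiently small power of $1/2$, and it suffices to reach the ratio $1+O(\eps)$.

\subsection{Flows and potentials}

Consider a directed graph with $m$ arcs and no isolated vertices, whose supplies, capacities and costs are integers bounded by $W$. An integral minimum cost flow can be found deterministically in $m^{1+o(1)}\log^2W$ time~\cite[Theorem~1.1]{vdB}. It can also be found by a Las Vegas algorithm in $m\polylog(mW)$ expected time~\cite[Theorem~2.1]{Wice}. Our graphs are acyclic and uncapacitated, with nonnegative costs. We give every arc a capacity above the total supply.

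We also need an optimal dual solution. This is a function $z$ on the vertices such that $z(u)-z(v)$ is at most the cost of each arc $(u,v)$, and whose inner product with the signed supplies equals the optimal cost.

One more flow computation provides it. Suppose there are $N$ vertices. Join a new hub to every vertex in both directions at cost $NW$, which leaves the optimal cost unchanged. Multiply the supplies by $M=3N^2W$, add $1$ at every old vertex, and subtract $N$ at the hub. No nonempty proper set of vertices now has total supply zero, so the support of an optimal flow connects all vertices. Complementary slackness then determines an integral optimal $z$ that vanishes at the hub. Every feasible $z$ that vanishes at the hub is bounded by $NW$, so the perturbation changes its objective value by at most $N^2W<M/2$. By integrality, $z$ is also optimal for the original supplies.

For the transportation instance, we call $y:R\cup B\to\R$ \emph{feasible} if all its \emph{reduced costs}
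\[
s(r,b)=\|r-b\|-y(r)+y(b)
\]
are nonnegative. Its value is $\val(y)=\sum_r\lambda(r)y(r)-\sum_b\lambda(b)y(b)$. Every transportation map $\tau$ satisfies
\begin{equation}\label{eq:gap}
\sum_{r,b}\tau(r,b)\,s(r,b)=\cost(\tau)-\val(y).
\end{equation}

To \emph{normalize} a feasible $y$, shift it so that its minimum over $B$ is $0$, and then clamp all values to $[0,d\Delta]$. After the shift, no red value exceeds $d\Delta$. So clamping only raises red values and lowers blue ones, and $\val(y)$ does not decrease. Clamping is monotone and $1$-Lipschitz, so it preserves feasibility.

\subsection{Algorithm outline}

Start with $y=0$, and repeat the following steps $O(\log(1/\eps))$ times.
\begin{enumerate}
\item Build a sparse directed graph $H$ in which the distance from $r$ to $b$ is a constant-factor underestimate of $s(r,b)+\eps\|r-b\|$.
\item Compute a minimum cost flow in $H$ for the given supplies and demands, and an optimal dual solution $z$.
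\item Replace $y$ by $(y+z)/(1+\eps)$, and normalize it.
\end{enumerate}
Finally, decompose the last flow into a transportation map.

\subsection{Construction of the graph}

\begin{lemma}\label{lem:graph}
Given a normalized feasible $y$, one can compute a family of bicliques of $R\times B$ of size $m=O(n\eps^{-\kappa_p-\delta}\log\Delta)$, in $O(m\log(n\Delta/\eps))$ time. Each biclique has a price, which is a multiple of $\eps/2$ and is $O(\Delta)$. Every pair $(r,b)$ is covered, and the least price $\hat c(r,b)$ of a biclique containing it satisfies
\begin{equation}\label{eq:approx}
\hat c(r,b)\le s(r,b)+\eps\|r-b\|\le C\,\hat c(r,b)
\end{equation}
for a constant $C$.
\end{lemma}

\begin{proof}
Give each point a zeroth coordinate, $r_0=y(r)$ or $b_0=y(b)$. The norm $\|\cdot\|$ still refers to coordinates $1,\dots,d$. Let
\[
D(r,b)=\max\{\|r-b\|,|r_0-b_0|\}\in[1,d\Delta].
\]
Note that $s\le2D$ and $D\le s+\|r-b\|$. For all powers of two $\Lambda\in[1,2d\Delta]$ and $\theta\in[\eps,2]$, we build a family with two properties:
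\begin{itemize}
\item it covers every pair with $\Lambda/2<D\le\Lambda$ and $s\le\theta\Lambda$, which we call a \emph{required} pair;
\item all pairs it covers have $\|r-b\|=O(\Lambda)$ and $s=O(\theta\Lambda)$.
\end{itemize}
Its bicliques get the price $\theta\Lambda/2$. The second property gives the right inequality of~\eqref{eq:approx}. For the left one, take the $\Lambda$ and the least $\theta$ for which $(r,b)$ is required. Then $\theta\Lambda\le\max\{2s,2\eps D\}\le2(s+\eps\|r-b\|)$.

Rescale so that $\Lambda=1$. If $\theta>1/(8(p+2d))$, take the unit grid in $\R^{d+1}$, and use one biclique for each pair of equal or touching cells. Now suppose that $\theta$ is at most this constant.

\emph{Decomposing one coordinate.} Consider the squares $[ih,(i+1)h)\times[i'h,(i'+1)h)$, where $h\in[\theta,1]$ is a power of two and $i,i'$ are integers. Let $o=i-i'$ be the offset. Call the square \emph{far} if $|o|\in\{2,3\}$, and \emph{near} if $h=\theta$ and $|o|\le1$. Any two reals at distance at most $1$ lie in a far or near square. Indeed, they have $|o|\le1$ for $h=1$, and halving $h$ takes $|o|\le1$ to $|o|\le3$.

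A \emph{box} is a choice of a far or near square for each coordinate $0,\dots,d$. It defines the biclique of those $(r,b)$ for which every $(r_i,b_i)$ lies in the chosen square.

A required pair has $-1/8\le r_0-b_0\le\|r-b\|$. So $D=\|r-b\|>1/2$, and hence $r_0-b_0>3/8$. We may therefore keep only the boxes whose zeroth square is far, with $o>0$ and $h\ge1/8$. Every pair in such a box satisfies
\begin{equation}\label{eq:range}
1/8\le r_0-b_0\le\|r-b\|\le4d .
\end{equation}

\emph{Covering one box.} On the box define
\[
G(r,b)=\sum_{i\ge1\text{ far}}|r_i-b_i|^p+\sum_{i\text{ near}}2\theta-(r_0-b_0)^p .
\]
In a near square we have $|r_i-b_i|^p\le2\theta$. So $G$ exceeds $\|r-b\|^p-(r_0-b_0)^p$ by an amount in $[0,2d\theta]$. By~\eqref{eq:range} and the mean value theorem, $G\ge8^{1-p}s\ge0$ on the box. For required pairs, which have $\|r-b\|\le1$, it gives $G\le(p+2d)\theta$.

Map the intervals of each square affinely onto $[0,1)$. A far term becomes $\pm h^p|o+u-v|^p$ with $u,v\in[0,1)$. The kernels $\pm|o+u-v|^p$ are regular, because $|o+u-v|\ge1$ and $p>1$. There are finitely many of them, and they are quadratic polynomials if $p=2$. A near coordinate gets any one of these kernels with weight zero.

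Thus $G$ is a nonnegative function of the form~\eqref{eq:slack} with $k=d+1$. We apply Theorem~\ref{thm:cover} with threshold $(p+2d)\theta$ and with $\delta/2$ in place of $\delta$. It covers the required pairs of the box by bicliques on which $G=O(\theta)$, and hence $s=O(\theta)$.

Over all $\Lambda$ and $\theta$, each point belongs to $O(\log\Delta\,\log^{d+2}(1/\eps))$ boxes. We find these by binary search and group the points by sorting. Since $\theta\ge\eps$, the bounds on size and time follow.
\end{proof}

The graph $H$ replaces each biclique by a star, as in~\cite{FM}. For each biclique we add a vertex. It has an arc from each red point of the biclique, whose cost is the price, and an arc of cost zero to each blue point. The distance from $r$ to $b$ in $H$ is $\hat c(r,b)$. The costs become integers when multiplied by $2/\eps$.

\subsection{Cost analysis}

Consider one round. Let $g=\OPT-\val(y)\ge0$, and let $\OPT_H$ be the minimum cost of a flow in $H$. It equals the minimum of $\sum\tau(r,b)\hat c(r,b)$ over all transportation maps. By~\eqref{eq:gap}, the minimum of $\sum\tau(r,b)(s(r,b)+\eps\|r-b\|)$ is $g+\eps\OPT$. So~\eqref{eq:approx} gives
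\[
(g+\eps\OPT)/C\le\OPT_H\le g+\eps\OPT .
\]

The dual solution has $\val(z)=\OPT_H$ and $z(r)-z(b)\le\hat c(r,b)\le s(r,b)+\eps\|r-b\|$. Hence $(y+z)/(1+\eps)$ is feasible. The gap $g'$ after the round satisfies
\[
g'\le(1+\eps)g'\le g+\eps\OPT-\OPT_H\le(1-1/C)(g+\eps\OPT).
\]
Initially $g=\OPT$. After $\lceil C\ln(1/\eps)\rceil$ rounds, we therefore have $g\le(C+1)\eps\OPT$.

We run one further round and decompose its flow. At the center of each star, match incoming flow to outgoing flow greedily. In $O(m)$ time this gives an integral map $\tau$ with $\sum\tau\hat c\le\OPT_H$. With the potentials from the start of that round,
\[
\cost(\tau)=\val(y)+\sum\tau s\le\OPT+C\cdot\OPT_H\le(1+O(\eps))\OPT .
\]

\begin{theorem}\label{thm:grid}
An integral $(1+\eps)$-approximate map for a grid instance can be computed with $O(\log(1/\eps))$ minimum cost flow computations. Each has $m=O(n\eps^{-\kappa_p-\delta}\log\Delta)$ arcs and integer data bounded by $(n\Delta U/\eps)^{O(1)}$. The remaining work is deterministic and takes $O(m\log^2(n\Delta/\eps))$ time.
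\end{theorem}

\subsection{Extension to arbitrary spread and supplies}\label{sec:general}

We start from a constant-factor approximation, and repeatedly re-optimize groups of pairs of comparable length. The starting map comes from the deterministic $O(n\polylog n)$ time algorithm of Fox and Lu~\cite{FL23}, run with constant accuracy. It allows real supplies and any spread, and all $L_p$ norms agree up to a constant factor.

We keep the support of the current map a forest, by the following standard step. Insert the positive entries one at a time. Whenever a cycle closes, shift mass around it in a direction that does not raise the cost, until some entry vanishes. With dynamic trees~\cite{ST} this takes $O(\log n)$ time per entry. A map supported on a forest has fewer than $n$ entries, and it is integral if $\lambda$ is.

Let $\rho=n/\eps$. A \emph{window} $W$ is the restriction of the current map to the pairs whose lengths lie in an interval $[a,\rho^2a)$. Let $\opt(W)$ be the least cost of a nonnegative function with the same row and column sums as $W$.

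\begin{lemma}\label{lem:window}
For a window $W$ with $N$ pairs, one can compute a replacement with the same row and column sums and with cost at most $\opt(W)+O(\eps)\cost(W)$. This requires solving one grid instance with at most $2N$ points and $\Delta,U=(n/\eps)^{O(1)}$, which is built in $O(N\log(n/\eps))$ time.
\end{lemma}

\begin{proof}
Rescale so that the lengths lie in $[1,\rho^2]$ and the total mass is $1$. Then $1\le\cost(W)\le\rho^2$. Let $Q=\lceil N\rho^2/\eps\rceil$, and round each entry down to a multiple of $1/Q$, obtaining $W'$. The remainders cost at most $\eps$, and we leave them in place. By the triangle inequality, $\opt(W')\le\opt(W)+\eps$.

Give each pair of $W'$ its own copies of its endpoints. In each coordinate, sort the points and reduce every gap longer than $\Gamma=4Q\rho^2$ to length $\Gamma$. No distance increases. A pair that spans a reduced gap has new length at least $\Gamma$, and all other pairs keep their lengths. After a translation, all coordinates lie in $[0,2N\Gamma]$.

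Round the coordinates down to multiples of $\eps$, and add $i\eps/(2N)$ to the first coordinate of the $i$-th point, for $0\le i<2N$. The points are now distinct, and each has moved by $O(\eps)$. All roundings are done by binary search. After scaling, this is a grid instance of the stated size, and we apply Theorem~\ref{thm:grid}.

Measured with the reduced gaps and unrounded coordinates, the resulting map costs at most
\[
(1+\eps)\big(\opt(W')+O(\eps)\big)+O(\eps)\le\opt(W)+O(\eps)\cost(W)<4\rho^2 .
\]
Its positive entries are at least $1/Q$, so it uses no pair of length $\Gamma$ or more. Hence it has the same cost on the original points.
\end{proof}

Let $\tau$ be the current map. Let $a_1$ be the least length in its support, and let $a_{j+1}$ be the least such length that is at least $\rho a_j$. Every length in the support lies in some interval $[a_j,\rho a_j)$. Let $W_j$ be the window for $[a_j/\rho,\rho a_j)$. Since $a_{j+2}\ge\rho^2a_j$, windows whose indices have the same parity share no pair.

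\begin{lemma}\label{lem:gain}
$\sum_j\big(\cost(W_j)-\opt(W_j)\big)\ge\cost(\tau)-\OPT-2\eps\cost(\tau)$.
\end{lemma}

\begin{proof}
Let $\tau^*$ be optimal. Decompose $\tau-\tau^*$ into simple alternating cycles $K$ with amounts $t_K>0$. A cycle is a cyclic list of pairs $(r_i,b_i)$ on which $\tau>\tau^*$. Applying it moves the amount $t_K$ from each $(r_i,b_i)$ to $(r_{i+1},b_i)$. The cycles together remove at most $\tau(r,b)$ from any pair. With
\[
\mathrm{gain}(K)=\sum_i\|r_i-b_i\|-\sum_i\|r_{i+1}-b_i\|,
\]
we have $\sum_Kt_K\,\mathrm{gain}(K)=\cost(\tau)-\OPT$.

Let $l_K$ be the largest length of a listed pair of $K$. Assign $K$ to the index $j$ with $l_K\in[a_j,\rho a_j)$, and delete from its list all pairs shorter than $a_j/\rho$. By the triangle inequality, deleting $(r_i,b_i)$ lowers the gain by at most $2\|r_i-b_i\|$. So the gain drops by at most $2na_j/\rho\le2\eps l_K$ in total.

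The remaining listed pairs belong to $W_j$. Applying all the shortened cycles assigned to $j$ keeps $W_j$ nonnegative and preserves its row and column sums. Hence $\cost(W_j)-\opt(W_j)$ is at least the sum of $t_K(\mathrm{gain}(K)-2\eps l_K)$ over these cycles. Now sum over $j$, and use $\sum_Kt_Kl_K\le\cost(\tau)$.
\end{proof}

One iteration builds two candidate maps with Lemma~\ref{lem:window}. The first replaces all even windows, and the second replaces all odd windows. We keep the cheapest of these two and $\tau$, and reduce its support to a forest. The cost stays $O(\OPT)$ throughout. By Lemma~\ref{lem:gain}, the new map $\tau'$ satisfies
\[
\cost(\tau')-\OPT\le\tfrac12\big(\cost(\tau)-\OPT\big)+O(\eps)\OPT .
\]
So $O(\log(1/\eps))$ iterations give the ratio $1+O(\eps)$.

The grid instances of one iteration have $O(n)$ points in total. We run Theorem~\ref{thm:grid} on them with $\delta/2$ in place of $\delta$. The other half of $\delta$ absorbs all factors that are subpolynomial in $1/\eps$. This completes the proof of the main result.

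\begin{theorem}\label{thm:main}
Fix $d\ge2$, $1<p<\infty$ and $\delta>0$, and let $\kappa_p$ be as in~\eqref{eq:kappa}. Let $\eps\in(0,1)$, and consider a transportation instance on $n$ points of $\R^d$ under the $L_p$ metric, with arbitrary spread and real supplies. A transportation map of cost at most $(1+\eps)\OPT$ can be computed deterministically in
\[
n^{1+o(1)}\,\eps^{-\kappa_p-\delta}
\]
time. Using the flow algorithm of~\cite{Wice}, it can be computed in $O(n\,\eps^{-\kappa_p-\delta}\polylog n)$ expected time. The map has fewer than $n$ nonzero entries, and it is integral whenever the supplies and demands are.
\end{theorem}

\end{document}
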